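\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\par}
\def\rr{\mathbb R}
\def\dd{\,\mathrm d}
\def\Klin{\mathcal K_{\mathrm{lin}}}

\title{On Gain Thresholds and the Regulation Radius\\ of Classical PID for Robot Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical PID control with scalar gains $(k_p,k_i,k_d)$ can globally regulate one-degree-of-freedom manipulators, but may fail with more degrees of freedom. We quantify both facts for the class of manipulators with inertia bounds $m_0<m_1$, Coriolis bound $L_c$ and gravity Lipschitz bound $L_g$. For one degree of freedom, we prove that the Routh--Hurwitz conditions $k_i,k_d>0$, $k_d(k_p-L_g)>m_1k_i$ are necessary and sufficient for global regulation of the whole class, provided that a damping ratio does not exceed an explicit number larger than one. Without a restriction on damping they are not sufficient, because a large derivative gain can produce a sustained oscillation. For $m_1\ge2m_0$ and all $k_i,k_d>0$, the threshold for $k_p-L_g$ is $\max\{m_1k_i/k_d,\,(m_1/m_0)^{1/4}\sqrt{k_ik_d}\}$ up to an absolute constant factor. For two or more degrees of freedom and gains satisfying the Routh--Hurwitz conditions, every unregulated motion has asymptotic error amplitude at least $[k_d(k_p-L_g)-m_1k_i]/(L_ck_i)$, and this constant is the best possible for the class.
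\end{abstract}

\section{Introduction}

Most feedback loops in industry are closed by proportional-integral-derivative (PID) controllers, which need no model of the plant and have only three parameters \citep{AH}. When the plant is nonlinear and known only through a few bounds, the basic design question is which parameters work for every plant that obeys those bounds.

For second-order systems with bounded partial derivatives, this question is now well understood. Explicit sufficient conditions, exact for a subclass, were given by \citet{ZG17} and refined, among others, by \citet{Yao}. \citet{Zhao26} found the exact gain region for uniform exponential regulation of a class of multivariable systems. \citet{ZZGb} then considered scalar plants $\ddot q=f(q,\dot q,\tau)$ in which $\partial f/\partial q$ and $\partial f/\partial\dot q$ are bounded above and $\partial f/\partial\tau\ge1$. They showed that a PID controller regulates all of these plants if and only if it regulates a single linear one.

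Robot manipulators are not covered by these results. Already for one joint with inertia $m(q)$, we have $\partial f/\partial\dot q=-m'(q)\dot q/m(q)$, which is bounded above only if $m$ is constant. The analysis of manipulators has relied instead on energy. This approach gave global stability of PD control with gravity compensation \citep{TA}, and local or semiglobal stability of PID control \citep{AM,Kelly95,ACK}. Global results were obtained after making the integral action nonlinear \citep{Kelly98} or postponing its start \citep{LLN}.

The work closest to ours is \citet{ZZGa}, which treats the unmodified controller with scalar gains. Under the standard structural assumptions, its Theorem~1 states that a one-degree-of-freedom (one-DOF) manipulator is globally regulated if $k_i,k_d>0$ and
\begin{equation}\label{old}
k_p-L_g>\max\Big\{\frac{k_d^2}{2m_0},\ 4m_1\frac{k_i}{k_d}+\frac{L_g^2}{m_0}\frac{k_d}{k_i}\Big\}.
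\end{equation}
Here $m_0,m_1$ bound the inertia and $L_g$ bounds the slope of the gravity term. Its Theorem~2 gives, for each $n\ge2$, an $n$-DOF manipulator that no scalar gains regulate globally. Condition \eqref{old} is far stronger than the inequality $k_p-L_g>m_1k_i/k_d$ required by the worst linear plant. Two questions therefore remain. How much of the difference is really needed in one degree of freedom? And how close to the setpoint can regulation fail in higher dimensions?

For the first question, we prove that the linear test is necessary and sufficient for the one-DOF class on an explicit range of gains. This range contains all gains satisfying \eqref{old}, and all underdamped and critically damped tunings in the sense of Remark~1 below. We also prove that the linear test is not sufficient in general, in contrast with the theorem of \citet{ZZGb}. A variable inertia imposes a second constraint, of order $\sqrt{k_ik_d}$, which we determine up to an absolute constant factor when $m_1\ge2m_0$.

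For the second question, we find the exact infimum, over the $n$-DOF class, of the asymptotic error amplitude of an unregulated motion. The formula holds for every $n\ge2$ and all scalar gains that pass the linear test.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $I$ for the identity matrix. Inequalities between symmetric matrices are meant in the sense of quadratic forms. A constant is \emph{absolute} if it depends on no parameter of the problem, and $O(r)$ denotes a quantity bounded in modulus by an absolute constant times $r$.

\section{Problem Formulation}

An $n$-DOF manipulator is described by
\begin{equation}\label{EL}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\qquad q,\tau\in\rr^n,
\end{equation}
where the inertia matrix $M$ is symmetric and twice continuously differentiable, and the Coriolis matrix $C$ is continuously differentiable. We fix constants $0<m_0<m_1$ and $L_c,L_g>0$ and adopt the structural assumptions of \citet{ZZGa}.

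\begin{assumption}\label{ass}
For all $q,v,w\in\rr^n$:
\begin{align*}
&(p1)\quad m_0I\le M(q)\le m_1I,\\
&(p2)\quad \dot M(q)-2C(q,\dot q)\text{ is skew-symmetric},\\
&(p3)\quad \|C(q,v)\|\le L_c|v|,\\
&(p4)\quad C(q,v)w=C(q,w)v,\\
&(p5)\quad g=\nabla U,\quad U\in C^2(\rr^n;\rr),\quad\|\nabla^2U(q)\|\le L_g.
\end{align*}
\end{assumption}

Let $\mathcal R_n$ be the class of $n$-DOF manipulators that satisfy Assumption~\ref{ass} with these constants. For a setpoint $q_d\in\rr^n$ and gains $K=(k_p,k_i,k_d)\in\rr^3$, the controller is
\begin{equation}\label{pid}
\tau=k_pe+k_i\xi+k_d\dot e,\qquad\dot\xi=e,\qquad e=q_d-q.
\end{equation}

\begin{definition}
A solution of \eqref{EL}--\eqref{pid} is \emph{regulated} if it exists for all $t\ge0$ and $(e(t),\dot e(t))\to0$. The \emph{admissible region} $\mathcal A_n$ is the set of gains $K$ for which every solution is regulated, for every manipulator in $\mathcal R_n$, every $q_d$ and every $(q(0),\dot q(0),\xi(0))$.
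\end{definition}

Thus $\mathcal A_n$ is the largest set of gains that can be certified from $m_0,m_1,L_c,L_g$ alone. We shall use
\[
\bar k_p=k_p-L_g,\qquad\nu=\Big(\frac{m_0}{m_1}\Big)^{1/4}\in(0,1),\qquad
\Klin=\{K:\ k_i>0,\ k_d>0,\ k_d\bar k_p>m_1k_i\}.
\]
The set $\Klin$ is the Routh--Hurwitz region of the linear plant $m_1\ddot q-L_gq=\tau$.

\section{The Main Results}

\subsection{The admissible region in the one-DOF case}

The first two theorems bound $\mathcal A_1$ from inside and from outside.

\begin{theorem}\label{suff}
Suppose that $k_i,k_d>0$ and
\begin{equation}\label{new}
\bar k_p>\max\Big\{\frac{m_1k_i}{k_d},\ \ \nu\,\frac{m_1k_i}{k_d}+\frac{(1-\nu)^2}{2\nu}\sqrt{k_ik_d}\Big\}.
\end{equation}
Then $K\in\mathcal A_1$. Moreover, for every manipulator in $\mathcal R_1$ and every $q_d$, the equilibrium $(q,\dot q,\xi)=(q_d,0,g(q_d)/k_i)$ is globally exponentially stable.
\end{theorem}

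\begin{theorem}\label{nec}
There is an absolute constant $c_0\in(0,1)$ such that every $K\in\mathcal A_1$ satisfies $k_i,k_d>0$ and
\begin{equation}\label{lower}
\bar k_p>\max\Big\{\frac{m_1k_i}{k_d},\ \ c_0\frac{(1-\nu)^4}{\nu}\sqrt{k_ik_d}\Big\}.
\end{equation}
If $K\in\Klin$ violates \eqref{lower}, then there is a manipulator in $\mathcal R_1$, with smooth inertia and linear $g$, such that for $q_d=0$ the equilibrium is locally exponentially stable, all solutions are bounded on $[0,\infty)$, and some solution is not regulated.
\end{theorem}

Together they give the following description of $\mathcal A_1$.

\begin{corollary}\label{cor}
\emph{(a)} If
\begin{equation}\label{damp}
(1-\nu)^2k_d^2\le4\sqrt{m_0m_1}\,\bar k_p,
\end{equation}
then $K\in\mathcal A_1$ if and only if $K\in\Klin$.

\emph{(b)} Let $m_1\ge2m_0$ and $k_i,k_d>0$, and put
\[
\Gamma=\max\Big\{\frac{m_1k_i}{k_d},\ \Big(\frac{m_1}{m_0}\Big)^{1/4}\sqrt{k_ik_d}\Big\}.
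\]
Then $K\in\mathcal A_1$ if $\bar k_p>\Gamma$, and $K\notin\mathcal A_1$ if $\bar k_p\le c\,\Gamma$, where $c>0$ is an absolute constant.
\end{corollary}

\noindent\textbf{Remark 1 }
For $k_d,\bar k_p>0$, condition \eqref{damp} says that the oscillator with mass $\sqrt{m_0m_1}$, damping $k_d$ and stiffness $\bar k_p$ has damping ratio at most $1/(1-\nu)$. It therefore covers every underdamped or critically damped tuning of this oscillator, whatever the values of $m_1/m_0$, $L_c$ and $L_g$.

\medskip
\noindent\textbf{Remark 2 }
Positive gains satisfying \eqref{old} lie in $\Klin$ and satisfy \eqref{damp}. By the proof of Corollary~\ref{cor}(a) they satisfy \eqref{new}, so Theorem~\ref{suff} contains Theorem~1 of \citet{ZZGa}. The inclusion is strict. Condition \eqref{old} forces $k_p>L_g(1+4\sqrt{m_1/m_0})$ and excludes small $k_i$. In contrast, for any $k_p>L_g$ and $k_d>0$, condition \eqref{new} holds for all sufficiently small $k_i>0$.

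For example, let $m_0=1$, $m_1=16$, $L_g=10$, $k_i=1$ and $k_d=10$. Then \eqref{old} requires $k_p>1016.4$, whereas Theorems~\ref{suff} and~\ref{nec} show that $K\in\mathcal A_1$ exactly when $k_p>11.6$.

\medskip
\noindent\textbf{Remark 3 }
Increasing $k_d$ never leads out of $\Klin$. By Theorem~\ref{nec}, it always leads out of $\mathcal A_1$ eventually, however close $m_0$ is to $m_1$ and however small $L_c$ is. The inertia constructed in the proof has an asymmetric ripple that acts as a ratchet. It lets the joint move away from the setpoint faster than it returns, and the integrator turns this difference into an oscillation. The statement concerns the class $\mathcal R_1$, and a particular robot may tolerate more gains.

\subsection{The exact regulation radius for multi-DOF manipulators}

For $K\in\Klin$, define
\[
\rho_*(K)=\frac{k_d\bar k_p-m_1k_i}{L_ck_i}>0.
\]

\begin{theorem}\label{rad}
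Let $n\ge2$.

\emph{(a)} Let $K\in\Klin$. For every manipulator in $\mathcal R_n$ and every $q_d$, each solution exists for all $t\ge0$, and either $|e(t)|+|\dot e(t)|\to0$ exponentially or $\limsup_{t\to\infty}|e(t)|\ge\rho_*(K)$.

\emph{(b)} For every $\varepsilon>0$ there is a single smooth manipulator in $\mathcal R_n$ with the following property. For $q_d=0$ and every $K\in\Klin$, the closed loop has a periodic solution on which $|e(t)|$ is constant and $0<|e(t)|\le\rho_*(K)+\varepsilon$.

Consequently, for $K\in\Klin$, the infimum of $\limsup_{t\to\infty}|e(t)|$ over all unregulated solutions of all manipulators in $\mathcal R_n$ equals $\rho_*(K)$.
\end{theorem}

\noindent\textbf{Remark 4 }
Part (a) uses a Lyapunov function of the kind familiar from the local theory \citep{AM,Kelly95}. Part (b) uses the radial inertia and the circular motions of \citet{ZZGa}, with the profile tuned to saturate $(p3)$. The new point is that the two bounds coincide. Under \eqref{new}, there is no unregulated motion for $n=1$, while for every $n\ge2$ such motions begin at the same radius $\rho_*(K)$.

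\section{Proof of the Main Results}

\subsection{Proof of Theorem~\ref{suff}}

For $n=1$ write $m(q)$ for the inertia. By $(p2)$, we have $C(q,\dot q)=\frac12m'(q)\dot q$. Then $(p4)$ holds automatically, and $(p3)$ means $|m'|\le2L_c$.

\medskip
\noindent\emph{Step 1: A normal form of the closed loop.}

Put
\[
\omega=\sqrt{k_i/k_d},\qquad h=\frac{m_1k_i}{k_d},\qquad k=\frac{\sqrt{k_ik_d}}h,\qquad\kappa=\frac{\bar k_p}h.
\]
As in \citet{ZZGa}, we weight the velocity by the square root of the inertia. Let $x=q-q_d$ and
\[
\theta(x)=\sqrt{\frac{m(q)}{m_1}}\in[\nu^2,1],\qquad u=\frac{\theta\dot q}{\omega},\qquad y=\frac{g(q_d)-k_i\xi}h,\qquad F(x)=\frac{k_px+g(q)-g(q_d)}h.
\]
Introduce a new time $s$ by $\mathrm ds=\omega\dd t/\theta$, so that $\omega t\le s\le\omega t/\nu^2$. Along solutions, a prime denotes $\mathrm d/\mathrm ds$. Since $m\ddot q+C\dot q=m_1\theta\frac{\mathrm d}{\mathrm dt}(\theta\dot q)=hu'$, the closed loop becomes
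\begin{equation}\label{nf}
x'=u,\qquad u'=-F(x)-y-\frac k{\theta(x)}u,\qquad y'=k\theta(x)x.
\end{equation}
Here $F(0)=0$ and $\kappa\le\mathrm dF/\mathrm dx\le\kappa+2L_g/h$. Condition \eqref{new} reads
\begin{equation}\label{kstar}
\kappa>\kappa_*:=\max\Big\{1,\ \nu+\frac{(1-\nu)^2}{2\nu}k\Big\}.
\end{equation}

Write $Z=(x,u,y)$. The vector field in \eqref{nf} is continuously differentiable, and $|Z'|\le L|Z|$ for some $L>0$. Hence all solutions are complete. The linearization at the origin has characteristic polynomial
\[
\lambda^3+\frac k{\theta(0)}\lambda^2+\frac{\mathrm dF}{\mathrm dx}(0)\,\lambda+k\theta(0).
\]
Since $\theta(0)\le1$, the origin is locally exponentially stable whenever $\kappa>1$.

\medskip
\noindent\emph{Step 2: A Lyapunov function with a moving center.}

The usual cross term between position and velocity measures the position from the setpoint. We measure it from a moving point $z$, which is roughly where the current integral force would hold the joint. To avoid differentiating $z$, we define it by a maximization. A different Lyapunov function defined by a maximization appears in \citet[Lemma~3.2]{ZZGb}, for plants with a constant input matrix.

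Let $\alpha>0$, $0<\beta<B<k$ and $p,\gamma\in\rr$ be the constants of Lemma~\ref{alg} below. They satisfy $p+\gamma=\kappa_*$. Put $G(x)=F(x)-\kappa_*x$. Then $G$ is globally Lipschitz, $G(0)=0$, and its slope is at least $\epsilon:=\kappa-\kappa_*>0$. Define
\[
W(Z)=\max_{z\in\rr}\Big\{-z(y+\beta u+\gamma x)-\frac\alpha2z^2-\int_0^zG(r)\dd r\Big\}.
\]
From now on, $z$ denotes the maximizer. It is the unique solution of
\begin{equation}\label{center}
G(z)+\alpha z=-(y+\beta u+\gamma x),
\end{equation}
and it is continuously differentiable in $Z$. By \eqref{center}, the terms containing $z'$ cancel in $W'$, so
\[
W'=-z(k\theta x+\beta u'+\gamma u).
\]
Eliminating $y$ by \eqref{center}, we also have
\begin{equation}\label{uprime}
u'=-\big(G(x)-G(z)\big)-(px-\alpha z)-\Big(\frac k\theta-\beta\Big)u.
\end{equation}
Finally, the energy $E=\frac12u^2+\int_0^xF(r)\dd r+xy$ satisfies $E'=-ku^2/\theta+k\theta x^2$. We take
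\[
V(Z)=\frac BkE+\beta xu+W+\int_0^x\chi(\theta(r))\,r\dd r,
\]
where the continuous function $\chi:[\nu^2,1]\to\rr$ is chosen in the next step. Since $0\le W\le(y+\beta u+\gamma x)^2/(2\alpha)$, there is $\Lambda>0$ such that $|V(Z)|\le\Lambda|Z|^2$.

\medskip
\noindent\emph{Step 3: Decrease of $V$.}

The identities above give
\[
V'=-\Big(\frac B\theta-\beta\Big)u^2+B\theta x^2-k\theta xz-\gamma zu+\beta(x-z)u'+\chi(\theta)xu.
\]
Substitute \eqref{uprime} and use $(x-z)(G(x)-G(z))\ge\epsilon(x-z)^2$. This yields
\begin{equation}\label{Vd}
-V'\ge Q(x,z,u)+\Big[\beta\Big(\frac k\theta-\beta\Big)-\chi(\theta)\Big]xu,
\end{equation}
where $Q=Q_1(x,z)+Q_2(z,u)-\beta\alpha z^2+\beta\epsilon(x-z)^2$ and
\begin{equation}\label{Q12}
\begin{aligned}
Q_1(x,z)&=(\beta p-B\theta)x^2+\big(k\theta-\beta(p+\alpha)\big)xz+\beta\alpha z^2,\\
Q_2(z,u)&=\beta\alpha z^2+\Big(\gamma+\beta^2-\frac{\beta k}\theta\Big)zu+\Big(\frac B\theta-\beta\Big)u^2.
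\end{aligned}
\end{equation}
By Lemma~\ref{alg}, both forms are positive semidefinite for $\theta\in[\nu^2,1]$. Moreover, $Q_1(1,1)=(k-B)\theta>0$ and $Q_2(0,1)\ge B-\beta>0$. Therefore the restrictions
\[
Q(x,z,0)=Q_1+\beta\epsilon(x-z)^2,\qquad Q(0,z,u)=Q_2+\beta\epsilon z^2
\]
are positive definite. Write
\[
Q=d_0z^2+d_1x^2+2d_2xz+2d_3zu+d_4u^2.
\]
The coefficients are continuous in $\theta$, and $d_0>0$, $d_0d_1>d_2^2$, $d_0d_4>d_3^2$. Choose
\[
\chi(\theta)=\beta\Big(\frac k\theta-\beta\Big)-\frac{2d_2d_3}{d_0}.
\]
Then \eqref{Vd} becomes
\[
-V'\ge d_0\Big(z+\frac{d_2x+d_3u}{d_0}\Big)^2+\Big(d_1-\frac{d_2^2}{d_0}\Big)x^2+\Big(d_4-\frac{d_3^2}{d_0}\Big)u^2.
\]
The right-hand side is positive definite in $(x,z,u)$, uniformly for $\theta$ in the compact interval $[\nu^2,1]$. By \eqref{center}, $|y|$ is at most a constant times $|(x,z,u)|$. Hence there is $\mu>0$ such that
\begin{equation}\label{dec}
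V'\le-\mu|Z|^2\qquad\text{on }\rr^3.
\end{equation}

\medskip
\noindent\emph{Step 4: Global exponential stability.}

Let $\Omega$ be the region of attraction of the origin. By Step~1, it is nonempty, open and invariant. If $Z(0)\in\Omega$, then \eqref{dec} and $|Z(s)|\ge\exp(-Ls)|Z(0)|$ give
\[
V(Z(0))\ge\mu\int_0^\infty|Z(s)|^2\dd s\ge\frac\mu{2L}|Z(0)|^2.
\]
Thus $\mu|Z|^2/(2L)\le V\le\Lambda|Z|^2$ on $\Omega$, and \eqref{dec} implies
\[
|Z(s)|^2\le\frac{2L\Lambda}\mu\exp(-\mu s/\Lambda)\,|Z(0)|^2,\qquad s\ge0,\quad Z(0)\in\Omega.
\]
By continuous dependence on the initial state, this estimate also holds for $Z(0)$ in the closure of $\Omega$. Hence $\Omega$ is closed, and so $\Omega=\rr^3$. Since $s\ge\omega t$ and $\nu^2\le\theta\le1$, the estimate gives global exponential stability in the original variables.
\hfill$\square$

\medskip
It remains to choose the constants. We do this by balancing the two ends of the interval $[\nu^2,1]$, an idea that \citet{Yao} uses for an interval of damping coefficients.

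\begin{lemma}\label{alg}
Let $k>0$ and $0<\nu<1$, and let $\kappa_*$ be as in \eqref{kstar}. There are $\alpha>0$, $0<\beta<B<k$ and $p,\gamma\in\rr$ with $p+\gamma=\kappa_*$ such that both forms in \eqref{Q12} are positive semidefinite for all $\theta\in[\nu^2,1]$.
\end{lemma}

\begin{proof}
Put
\[
k_1=\min\Big\{k,\frac{2\nu}{1-\nu}\Big\},\quad k_2=k-k_1,\quad\beta=\frac{1-\nu}2k_1,\quad j=\frac{1+\nu}2k_1,\quad B_1=\beta+\frac{\beta^2j}{1+\beta^2}.
\]
Then $0<\beta\le\nu$, with $\beta=\nu$ if $k_2>0$. Also,
\begin{equation}\label{ids}
\beta+j=k_1,\qquad4\beta j=(1-\nu^2)k_1^2,\qquad(1+\beta^2)B_1=\beta(1+\beta k_1).
\end{equation}
Define
\begin{align*}
\alpha&=\frac{j(1+\beta^2)}\beta+\frac{(1+\nu)^2}{2\nu}k_2,&B&=B_1+\frac{k_2}2,\\
p&=1+\beta j+\frac{1+\nu^2}{2\nu}k_2,&\gamma&=-\beta j-k_2.
\end{align*}
Since $\beta<B_1<k_1$, we have $\beta<B<k$. Furthermore, $p+\gamma=1+k_2(1-\nu)^2/(2\nu)=\kappa_*$.

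Let $r_1=1-\theta$ and $r_2=1/\theta-1$. Using $\beta k_2=\nu k_2$, we obtain $Q_l=S_l+k_2T_l$ for $l=1,2$, where
\begin{align*}
S_1&=\Big(\frac{\beta^4j}{1+\beta^2}+B_1r_1\Big)x^2-(2\beta^2j+k_1r_1)xz+j(1+\beta^2)z^2,\\
S_2&=j(1+\beta^2)z^2-\beta(2j+k_1r_2)zu+\Big(\frac{\beta^2j}{1+\beta^2}+B_1r_2\Big)u^2,\\
T_1&=\frac{1+\nu^2-\theta}2x^2-(1+\nu+\nu^2-\theta)xz+\frac{(1+\nu)^2}2z^2,\\
T_2&=\frac{(1+\nu)^2}2z^2-\Big(1+\frac\nu\theta\Big)zu+\frac1{2\theta}u^2.
\end{align*}
In each form the coefficient of $z^2$ is positive. It is therefore enough to check that $\Delta\ge0$, where $\Delta$ is four times the product of the diagonal coefficients minus the square of the mixed coefficient. Expanding and using \eqref{ids}, we find
\begin{align*}
\Delta(S_1)&=r_1(4\beta j-k_1^2r_1)=k_1^2(1-\theta)(\theta-\nu^2),\\
\Delta(S_2)&=r_2(4\beta j-\beta^2k_1^2r_2)=k_1^2r_2(1-\nu^2-\beta^2r_2),\\
\Delta(T_1)&=\theta^2\Delta(T_2)=(1-\theta)(\theta-\nu^2).
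\end{align*}
These are nonnegative because $\nu^2\le\theta\le1$, $0\le r_2\le(1-\nu^2)/\nu^2$ and $\beta\le\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{nec}}

Throughout this subsection $U(q)=-L_gq^2/2$, so that $g(q)=-L_gq$.

\medskip
\noindent\emph{Step 1: Necessity of the linear test.}

Let $K\in\mathcal A_1$ and take $m\equiv m_1$. If $k_i=0$ and $q_d\ne0$, regulation would give $m_1\ddot q\to L_gq_d\ne0$, contradicting $\dot q\to0$. Hence $k_i\ne0$. For $q_d=0$, the integral state solves the linear equation with characteristic polynomial $m_1\lambda^3+k_d\lambda^2+\bar k_p\lambda+k_i$. Zero is not a root, and $\dot\xi=e\to0$ along every solution. So the polynomial is Hurwitz, which means $K\in\Klin$.

Let $\delta_0\in(0,\frac14]$ and $c_1\in(0,1]$ be the absolute constants of Lemma~\ref{ratchet} below, and put $c_0=\frac25c_1\delta_0^2$. It remains to treat $K\in\Klin$ violating \eqref{lower}. In the notation of \eqref{nf}, this means
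\begin{equation}\label{bad}
1<\kappa\le c_0(1-\nu)^4k/\nu.
\end{equation}

\medskip
\noindent\emph{Step 2: Two rescalings.}

Take $q_d=0$, so that $F(x)=\kappa x$. Call $\theta:\rr\to[\nu^2,1]$ a \emph{profile} if it is smooth and equals $1$ outside a bounded interval. For every profile, the origin of \eqref{nf} is locally exponentially stable because $\kappa>1$.

For every profile, all solutions are also bounded for $s\ge0$. Indeed, $J(x)=k\int_0^x(1/\theta(r)-1)\dd r$ is bounded, and with $\hat u=u+J(x)$ we have
\[
x'=\hat u-J,\qquad\hat u'=-\kappa x-y-k\hat u+kJ,\qquad y'=kx+k(\theta-1)x.
\]
This is a Hurwitz linear system with bounded inputs.

If $Z$ solves \eqref{nf} with the profile $\theta$ and $R>0$, then $RZ$ solves it with the profile $\theta(\cdot/R)$. For large $R$, the inertia $m(q)=m_1\theta(q/R)^2$ satisfies $|m'|\le2L_c$ and thus defines a member of $\mathcal R_1$. It therefore suffices to find one profile and one solution of \eqref{nf} with $(x,u)\not\to0$.

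Next, put
\[
\delta=\delta_0(1-\nu)^2,\qquad b_0=\frac{1+\nu^2}{2(1+\delta)}\ge\frac25,\qquad\eta=\frac{\nu^3}{kb_0},\qquad\zeta=\frac{\kappa\nu}{kb_0}.
\]
By \eqref{bad}, $0<\eta\le\zeta\le c_1\delta^2$. Let $v=u/\nu$ and $Y=\nu y/(kb_0)$. For the rest of this subsection, $t$ stands for $\nu s$ and a dot denotes the derivative with respect to it. Then \eqref{nf} becomes
\begin{equation}\label{slow}
\dot x=v,\qquad\eta\dot v=f-a(x)v,\qquad\dot Y=b(x)x,\qquad\text{where }f=-\zeta x-Y,
\end{equation}
with coefficients
\begin{equation}\label{arc}
(a,b)=\Big(\frac{\nu^2}{b_0\theta},\ \frac\theta{b_0}\Big).
\end{equation}

\medskip
\noindent\emph{Step 3: Construction of the inertia.}

We want the coefficients to imitate
\begin{equation}\label{ab}
a_*(x)=1+\delta\cos(x/\eta),\qquad b_*(x)=1-\delta\sin(|x|/\eta).
\end{equation}
We use the chattering construction of relaxed control theory \citep{Warga}. As $\theta$ ranges over $[\nu^2,1]$, the point \eqref{arc} traces an arc of a hyperbola whose convex hull is
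\[
\{(a,b):\ a,b>0,\ \ ab\ge\nu^2/b_0^2,\ \ a+b\le2(1+\delta)\}.
\]
The inequality $1-\delta\ge\nu/b_0$ is equivalent to $\delta(1+\nu)^2\le(1-\nu)^2$, which holds since $\delta_0\le\frac14$. Hence the hull contains the square $[1-\delta,1+\delta]^2$.

Divide $[-1,1]$ into $N$ equal intervals. The mean of $(a_*,b_*)$ over each interval lies in this square, so it is a convex combination of three points of the arc. Let $\theta$ take the three corresponding values on subintervals of the corresponding proportions, and let $\theta=1$ outside $[-1,1]$. Mollifying this step function, with $L^1$ error at most $1/N$, gives a profile $\theta_N$. Its coefficients $(a_N,b_N)$, defined by \eqref{arc}, are uniformly bounded and converge weak-$*$ in $L^\infty(-1,1)$ to $(a_*,b_*)$. In particular,
\[
D_N(x):=\frac1\eta\int_0^x\big(a_N(r)-a_*(r)\big)\dd r\to0\qquad\text{uniformly on }[-1,1].
\]

\medskip
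\noindent\emph{Step 4: A limit of solutions of unit amplitude.}

Suppose, for a contradiction, that for every $N$ all solutions of \eqref{slow} with coefficients $(a_N,b_N)$ satisfy $(x,v)\to0$. Then $\dot Y\to0$, and integrating the second equation over $[t,t+1]$ shows that $Y\to0$. So the origin is globally asymptotically stable, and convergence is uniform on compact sets of initial states.

It follows that $\max_{t\ge0}(x^2+Y^2)$, taken along the solution starting at $(x,v,Y)=(\sigma,0,0)$, is continuous in $\sigma$. It equals $0$ for $\sigma=0$ and is at least $1$ for $\sigma=1$. Choose $\sigma$ for which it equals $1$. Denote this solution by $(x_N,v_N,Y_N)$, and let $t_N$ be a time at which the maximum is attained.

The function $\tilde v_N=v_N+D_N(x_N)$ satisfies
\[
\eta\,\dot{\tilde v}_N=f_N-a_*(x_N)\tilde v_N+a_*(x_N)D_N(x_N),\qquad f_N=-\zeta x_N-Y_N.
\]
Here $\tilde v_N(0)\to0$, $|f_N|\le\sqrt2$ and $a_*\ge\frac34$. Since $\frac43\sqrt2<2$, we get $|\tilde v_N(t)|\le2$ for all $t\ge0$ when $N$ is large.

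Shift time so that $t_N=0$. The functions $(x_N,\tilde v_N,Y_N)$ are uniformly bounded and uniformly Lipschitz on $[0,2\pi]$. Along a subsequence they converge uniformly to a Lipschitz limit $(x,v,Y)$, and $v_N\to v$ uniformly as well. We may also assume that $b_N(x_N(\cdot))$ converges weak-$*$ to a function $\tilde b\ge\nu^2/b_0$. The limit satisfies
\begin{equation}\label{box}
x(0)^2+Y(0)^2=1,\qquad x^2+Y^2\le1\quad\text{and}\quad|v|\le2\quad\text{on }[0,2\pi],
\end{equation}
together with $\dot x=v$, $\eta\dot v=f-a_*(x)v$ and $\dot Y=\tilde b\,x$.

We claim that $\tilde b\,x=b_*(x)x$ almost everywhere. Let $\mathcal I$ be a compact interval on which $v$ has no zero. Then $x_N$ is strictly monotone on $\mathcal I$ for large $N$, and
\[
\int_{\mathcal I}b_N(x_N(t))\dd t=\int_{x_N(\mathcal I)}\frac{b_N(r)}{|v_N(x_N^{-1}(r))|}\dd r\longrightarrow\int_{\mathcal I}b_*(x(t))\dd t.
\]
The convergence holds because $b_N\to b_*$ weak-$*$, while the factor multiplying $b_N$, extended by zero, converges in $L^1(-1,1)$. This proves the claim on $\{v\ne0\}$.

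On $\{v=0\}$ we use the fact that the derivative of a Lipschitz function vanishes almost everywhere on its zero set. Almost everywhere on $\{v=0\}$ we obtain $\dot v=0$, hence $f=0$, hence $0=\dot f=-\tilde b\,x$, and hence $x=0$. The claim follows.

Thus $(x,v,Y)$ solves \eqref{slow} with the coefficients \eqref{ab} and satisfies \eqref{box}. This contradicts Lemma~\ref{ratchet}. So for some $N$ the profile $\theta_N$ has a solution with $(x,v)\not\to0$, and Step~2 completes the proof.
\hfill$\square$

\begin{lemma}\label{ratchet}
There are absolute constants $\delta_0\in(0,\frac14]$ and $c_1\in(0,1]$ with the following property. If $0<\delta\le\delta_0$ and $0<\eta\le\zeta\le c_1\delta^2$, then system \eqref{slow} with the coefficients \eqref{ab} has no solution satisfying \eqref{box}.
\end{lemma}

\begin{proof}
Suppose that such a solution exists. The constants in $O(\cdot)$ below use only \eqref{box}, $\delta\le\frac14$ and $\eta\le\zeta\le\delta^2$. Put
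\[
w=v-f,\qquad S=v+\delta\sin(x/\eta).
\]
Then $f,\dot f,w,S=O(1)$, and \eqref{slow} gives
\begin{equation}\label{S}
\eta\dot S=f-a_*v+(a_*-1)v=-w.
\end{equation}

\emph{The motion is nearly a rotation.} For $X=x+\eta S$ we have $\dot X=f=-Y+O(\delta)$ and $\dot Y=X+O(\delta)$. Hence $x(t)=\cos(t-t_0)+O(\delta)$ on $[0,2\pi]$ for some $t_0$. Fix $\delta_0$ so that this error is at most $\frac18$. Choose $t_1\in[0,\pi]$ with $|\cos(t_1-t_0)|=1$, and put $t_2=t_1+\pi/3$. Then
\begin{equation}\label{travel}
|x|\ge\tfrac38\ \text{ on }[t_1,t_2],\qquad|x(t_2)-x(t_1)|\ge\tfrac14.
\end{equation}

\emph{An upper bound for $w$.} Since $Y=-\zeta x-a_*v-\eta\dot v$,
\[
Y\dot Y+a_*b_*x\dot x=-\zeta b_*x^2-\eta b_*x\dot v.
\]
The function $a_*b_*-1$ is a trigonometric polynomial in $|x|/\eta$ with mean zero. Integration by parts therefore gives $\int_0^xa_*(r)b_*(r)r\dd r=x^2/2+O(\eta)$ for $|x|\le1$. Also, $xb_*(x)$ is continuously differentiable, and
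\[
\eta\frac{\mathrm d}{\mathrm dx}\big(xb_*(x)\big)=\eta b_*+|x|(1-a_*).
\]
Integrating over $[0,2\pi]$, and integrating the term $-\eta b_*x\dot v$ by parts, we obtain
\[
\Big[\frac{x^2+Y^2}2\Big]_0^{2\pi}=\int_0^{2\pi}|x|(1-a_*)v^2\dd t+O(\zeta).
\]
By \eqref{slow} and \eqref{S},
\[
(1-a_*)v^2=v(w+\eta\dot v)=w^2-\eta f\dot S+\eta\frac{\mathrm d}{\mathrm dt}\frac{v^2}2.
\]
The functions $|x|$ and $|x|f$ are bounded and Lipschitz in $t$, with absolute constants. After one more integration by parts, the last two terms thus contribute $O(\eta)$. Hence
\[
\Big[\frac{x^2+Y^2}2\Big]_0^{2\pi}=\int_0^{2\pi}|x|w^2\dd t+O(\zeta).
\]
The left-hand side is nonpositive by \eqref{box}. So \eqref{travel} and the Cauchy--Schwarz inequality give
\begin{equation}\label{wsmall}
\int_{t_1}^{t_2}|w|\dd t=O(\sqrt\zeta).
\end{equation}

\emph{A lower bound for $w$.} Equation \eqref{S} can be written as
\[
\delta\cos(x/\eta)\,\dot x=-w-\eta\dot w-\eta\dot f.
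\]
Multiply by $\cos(x/\eta)$, integrate over $[t_1,t_2]$, and integrate the term containing $\dot w$ by parts. The result is
\[
\frac\delta2\big(x(t_2)-x(t_1)\big)=-\int_{t_1}^{t_2}w\,\big[\cos(x/\eta)+v\sin(x/\eta)\big]\dd t+O(\eta).
\]
By \eqref{travel} and \eqref{wsmall}, $\delta\le C_0\sqrt\zeta\le C_0\sqrt{c_1}\,\delta$ for an absolute constant $C_0$. This is impossible once $c_1<C_0^{-2}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

(a) Necessity is part of Theorem~\ref{nec}. Conversely, let $K\in\Klin$, so that $\kappa>1$. Since $k_d^2=m_1hk^2$ and $\sqrt{m_0m_1}=m_1\nu^2$, condition \eqref{damp} says that $(1-\nu)k/(2\nu)\le\sqrt\kappa$. Therefore
\[
\nu+\frac{(1-\nu)^2}{2\nu}k\le\nu+(1-\nu)\sqrt\kappa<\kappa.
\]
Thus \eqref{kstar}, and hence \eqref{new}, holds, and Theorem~\ref{suff} applies.

(b) Since $\nu+(1-\nu)^2/2\le1$, the right-hand side of \eqref{new} is at most $\Gamma$. If $m_1\ge2m_0$, the right-hand side of \eqref{lower} is at least $c\,\Gamma$ with $c=c_0(1-2^{-1/4})^4$.
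\hfill$\square$

\subsection{Proof of Theorem~\ref{rad}}

Here $t$ is again the physical time.

\medskip
\noindent\emph{Step 1: Convergence inside the radius.}

Let $x=q-q_d$, $v=\dot q$, $y=g(q_d)/k_i-\xi$ and
\[
P(x)=\tfrac12k_p|x|^2+U(q_d+x)-U(q_d)-g(q_d)^\top x.
\]
By $(p5)$, $\nabla P$ is globally Lipschitz, $x^\top\nabla P\ge\bar k_p|x|^2$ and $P\ge\frac12\bar k_p|x|^2$. The closed loop is
\[
\dot y=x,\qquad\dot x=v,\qquad M\dot v+Cv=-\nabla P-k_dv-k_iy,
\]
and $(p2)$ gives $\dot M=C+C^\top$. The derivative of $v^\top Mv+|x|^2+|y|^2$ is therefore at most a constant times this function, so every solution exists for all $t\ge0$.

Suppose that $\limsup_{t\to\infty}|x(t)|<\rho_*$, where $\rho_*=\rho_*(K)$. Then $|x(t)|\le\rho<\rho_*$ for some $\rho$ and all $t\ge T$. By the definition of $\rho_*$, we can choose $\lambda$ with
\[
\frac{k_i}{\bar k_p}<\lambda<\frac{k_d}{m_1+L_c\rho}.
\]
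Consider
\begin{align*}
V&=\tfrac12v^\top Mv+P+k_ix^\top y+\lambda\big(x^\top Mv+\tfrac12k_d|x|^2+\tfrac12k_i|y|^2\big)\\
&=\tfrac12(v+\lambda x)^\top M(v+\lambda x)+\tfrac\lambda2x^\top(k_dI-\lambda M)x+\Big(P-\frac{k_i}{2\lambda}|x|^2\Big)+\frac{k_i}{2\lambda}|x+\lambda y|^2.
\end{align*}
The second expression shows that $V$ lies between two positive multiples of $|(x,v,y)|^2$. For $t\ge T$, $(p1)$ and $(p3)$ give
\begin{align*}
\dot V&=-k_d|v|^2+k_i|x|^2+\lambda\big(v^\top Mv+v^\top Cx-x^\top\nabla P\big)\\
&\le-\big(k_d-\lambda(m_1+L_c\rho)\big)|v|^2-(\lambda\bar k_p-k_i)|x|^2.
\end{align*}
In particular, $y$ is bounded. Consequently, for a constant $C_1$ depending on the solution,
\[
\frac{\mathrm d}{\mathrm dt}(y^\top Mv)=x^\top Mv+v^\top Cy-y^\top(\nabla P+k_dv)-k_i|y|^2\le C_1(|x|^2+|v|^2)-\frac{k_i}2|y|^2.
\]
For small $\sigma>0$, the function $V+\sigma y^\top Mv$ is still comparable to $|(x,v,y)|^2$. For $t\ge T$, its derivative is at most a negative multiple of $|(x,v,y)|^2$. The solution thus converges exponentially, which proves (a).

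\medskip
\noindent\emph{Step 2: A manipulator that saturates the Coriolis bound.}

Choose $\ell>0$ with $4L_c\ell\le m_1-m_0$ and $9\ell\le\varepsilon$. Define
\[
\phi(r)=m_1-2L_c\ell\big(1-\cos(r/\ell)\big),\qquad M(q)=\phi(|q|)I,\qquad U(q)=-\tfrac12L_g|q|^2,
\]
and, with $b(q)=\frac12\nabla_q\phi(|q|)$,
\[
C(q,v)=(b^\top v)I+vb^\top-bv^\top.
\]
These functions are smooth, because $\cos(|q|/\ell)$ is an entire function of $|q|^2$. Properties $(p1)$, $(p4)$ and $(p5)$ are immediate, and $(p2)$ follows from $\dot M=2(b^\top\dot q)I$. The skew-symmetric matrix $A=vb^\top-bv^\top$ satisfies $\|A\|^2=|b|^2|v|^2-(b^\top v)^2$, and $C^\top C=(b^\top v)^2I+A^\top A$. Hence
\[
\|C(q,v)\|=|b||v|=L_c\big|\sin(|q|/\ell)\big|\,|v|,
\]
which gives $(p3)$.

\medskip
\noindent\emph{Step 3: Periodic motions near the radius.}

Let $K\in\Klin$, $q_d=0$ and $\omega=\sqrt{k_i/k_d}$. For $\rho>0$ put
\[
q(t)=\rho\,(\cos\omega t,\sin\omega t,0,\dots,0)^\top,\qquad\xi(t)=\dot q(t)/\omega^2.
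\]
Then $\dot\xi=-q=e$ and $\tau=-k_pq$. Also, $M\ddot q=-\omega^2\phi(\rho)q$ and $C\dot q=-\frac12\omega^2\rho\,\phi'(\rho)q$. So this is a closed-loop solution exactly when
\[
H(\rho):=\phi(\rho)+\tfrac12\rho\,\phi'(\rho)=\frac{k_d\bar k_p}{k_i}=m_1+L_c\rho_*.
\]
We have $H(0)=m_1$. There is $r\in[\rho_*+2\ell,\ \rho_*+2\ell+2\pi\ell]$ with $\sin(r/\ell)=-1$, and for this $r$,
\[
H(r)=m_1+L_c(r-2\ell)\ge m_1+L_c\rho_*.
\]
The intermediate value theorem gives a solution $\rho$ with $0<\rho\le r\le\rho_*+\varepsilon$. This proves (b).
\hfill$\square$

\section{Conclusion}

For the class of one-DOF manipulators, the Routh--Hurwitz test of one linear plant decides global PID regulation under the damping restriction \eqref{damp}. For large derivative gains a variable inertia invalidates this test, and a constraint of order $\sqrt{k_ik_d}$ takes over. For two or more degrees of freedom and scalar gains in $\Klin$, unregulated motions in the class begin exactly at the radius $\rho_*(K)$.

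We have not found the exact boundary of $\mathcal A_1$ outside \eqref{damp}. There our sufficient and necessary bounds differ by a factor $O((1-\nu)^{-2})$, which is an absolute constant when $m_1\ge2m_0$. The best constant, and the correct power of $1-\nu$ as $m_0\to m_1$, remain open.

\end{document}
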